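\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\capa}{cap}

\title{The Price of a Parameter-Free Deterministic Input for the AR(1) Model with Regular Stationary Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of the coefficient of a controlled first order autoregression with a known regular stationary Gaussian noise. Cai (2017) stated that, under an energy constraint, one deterministic input is asymptotically as good as the input tuned to the true coefficient, uniformly on intervals $[a,b]\subset(0,1)$. We show that this is false in general, and we study the smallest factor of loss that a deterministic input can achieve in the large sample limit. For each fixed noise this factor is at most $(1+o(1))\ell/\pi$ as $\ell=\artanh b-\artanh a\to\infty$. We construct a noise for which no deterministic input and no estimator does better. For every such noise we also find the exact limit of the factor as $b\to1$ and then $a\to1$. For fractional Gaussian noise this limit is $(1+\sin\pi H)^2/(4\sin\pi H)$.
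\end{abstract}

\section{Introduction}\label{section 1}
Autoregressions with dependent errors arise when fractional models of volatility, such as those of Gatheral \textit{et al.} \cite{GJR18}, are discretized. Brouste \textit{et al.} \cite{BCK} and Soltane \cite{Sol} studied the maximum likelihood estimator (MLE) in these models and found that its asymptotic variance does not depend on the noise. Following the continuous time work of Brouste and Cai \cite{BC13}, Cai \cite{Cai} added a deterministic input $u$:
\begin{equation}\label{model}
X_n=\vt X_{n-1}+u(n)+\xi_n,\qquad n=1,\dots,N,\qquad X_0=0.
\end{equation}
Here $0<\vt<1$ is unknown, and $\xi$ is a real centred stationary Gaussian sequence of variance one. Its spectral density $f$ is known, and the noise is regular:
\begin{equation}\label{szego}
\E\xi_n\xi_m=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(n-m)\lambda}f(\lambda)d\lambda,\qquad \int_{-\pi}^{\pi}|\log f(\lambda)|d\lambda<\infty.
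\end{equation}
The input belongs to the energy ball $\mathcal U_N$ recalled in \eqref{control}. Let $\mathcal I_N(\vt,u)$ be the Fisher information and $\mathcal J_N(\vt)=\sup_{u\in\mathcal U_N}\mathcal I_N(\vt,u)$. The goal of \cite{Cai} is to find an input and an estimator $\bar\vt_N$ such that, on compact sets $\K\subset(0,1)$,
\begin{equation}\label{efficiency}
\sup_{\vt\in\K}\mathcal J_N(\vt)\,\E_\vt(\bar\vt_N-\vt)^2=1+o(1).
\end{equation}
Theorem 3.1 of \cite{Cai} states that an input $u_{\rm flat}$, which spends its energy evenly in time, is asymptotically optimal for all $\vt\in(0,1)$ at once. From this it is deduced that the MLE satisfies \eqref{efficiency}.

The proof of that theorem treats the whitened input as a bounded sequence. But $\mathcal U_N$ also contains inputs which spend energy of order $N$ in the first few steps. With coloured noise these can be much more informative than $u_{\rm flat}$, and their best shape depends on $\vt$. We therefore ask which number should replace $1$ in \eqref{efficiency}. For $\K=[a,b]$ with $0<a<b<1$, put
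\begin{equation}\label{price}
\C(\K)=\lim_{N\to\infty}\ \inf_{u\in\mathcal U_N}\ \inf_{\bar\vt_N}\ \sup_{\vt\in\K}\ \mathcal J_N(\vt)\,\E_\vt(\bar\vt_N-\vt)^2 .
\end{equation}
We will see that the limit exists. We call it the price of a parameter-free input.

Our main result is that, for fixed $a$ and $b\to1$, the price can be as large as
$$
\frac{1+o(1)}{2\pi}\log\frac1{1-b},
$$
and that it is not larger for any regular noise. We also characterize the noises for which the price stays bounded, and compute its exact limit at the unit root.

The criterion \eqref{price} is a standardized maximin criterion. For nonlinear regression with independent observations, Braess and Dette \cite{BD07} bound the maximin efficiency from below in terms of the length of the parameter interval on a suitable scale. Rojas \textit{et al.} \cite{RWGF} study min-max inputs for linear systems, with a detailed one-parameter example. In those problems the locally optimal design depends on the parameter even when the noise is white. In \eqref{model} the price is one for white noise, so the whole loss comes from the dependence. Its source is an eigenvalue outside the limiting spectrum. Such eigenvalues are known from the large deviations of Gaussian quadratic forms, see Bercu \textit{et al.} \cite{BGR,BCS}. We measure the effect by the entropy function which Bessonov and Denisov \cite{BeDe} use for orthogonal polynomials.

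\begin{rem}
In \eqref{price} the input may depend on $N$, $\K$ and $f$, but not on the data. Inputs chosen by feedback, as in \cite{WJ}, are outside the problem of \cite{Cai} and are not treated here.
\end{rem}

\begin{rem}
The information rate $\frac1{1-\vt^2}+\frac1{(1-\vt)^2}$ given in \cite{Cai} for $u_{\rm flat}$ is correct, and we recover it below. What can fail is its optimality in $\mathcal U_N$.
\end{rem}

\begin{rem}
Intervals in $(-1,0)$ are covered by passing to $(-1)^nX_n$, which replaces $f(\lambda)$ by $f(\lambda+\pi)$.
\end{rem}

Section \ref{section 2} introduces the notation and writes the Fisher information as a quadratic form. The theorems are stated in Section \ref{section 3} and applied to standard noises in Section \ref{section 4}. Their proofs form the Appendix.

\section{Preliminaries and Notations}\label{section 2}

\subsection{Stationary Gaussian sequences}
Write the innovations of $(\xi_n)_{n\ge1}$ as
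$$
\sigma_n\varepsilon_n=\xi_n-\E(\xi_n|\xi_1,\dots,\xi_{n-1})=\sum_{m=1}^nk(n,m)\xi_m,
$$
where the $\varepsilon_n$ are independent $\mathcal N(0,1)$ variables. We use standard facts on the Hardy space $H^2$ and on prediction from \cite{Duren,Simon}. Let $D\in H^2$ be the outer function with $|D|^2=f$ on the unit circle and $D(0)>0$. Its Taylor coefficients are real because $f$ is even. By Szeg\H{o}'s theorem $\sigma_n\downarrow D(0)$, so that
\begin{equation}\label{sum}
\sum_{n\ge1}\Big(1-\frac{\sigma_{n+1}}{\sigma_n}\Big)<\infty,\qquad \varrho:=\inf_{n\ge1}\frac{\sigma_{n+1}}{\sigma_n}>0 .
\end{equation}
For $0\le r<1$ let $\mathcal P_r[g]=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-r^2}{|e^{i\lambda}-r|^2}g(\lambda)d\lambda$ be the Poisson integral, and set
$$
F(r)=\mathcal P_r[f],\qquad Q(r)=\frac{\mathcal P_r[f]}{\exp\mathcal P_r[\log f]}=\frac{F(r)}{D(r)^2}\ge1 .
$$
The function $\log Q$ is the entropy function of \cite{BeDe} on the radius $[0,1)$. With $x_s=\artanh s$, define for $s,t\in[0,1)$
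\begin{equation}\label{G}
G(s,t)=\frac{F(s)+F(t)}{2\sqrt{F(s)F(t)}}\,\sech(x_s-x_t)\ \ge\ \sech(x_s-x_t).
\end{equation}
By \eqref{gram} below, this is the correlation between $\sum_{j\ge0}s^j\xi_{-j}$ and $\sum_{j\ge0}t^j\xi_{-j}$. The capacity of a compact set $E\subset[0,1)$ is
$$
\capa(E)=\sup_\nu\Big(\iint G\,d\nu\,d\nu\Big)^{-1},
$$
where $\nu$ runs over the probability measures on $E$, and $\capa(\emptyset)=0$.

\subsection{Model Transformation}
The control space of \cite{Cai} is
\begin{equation}\label{control}
\mathcal U_N=\Big\{u\ \Big|\ \frac1N\sum_{n=1}^N\Big(\frac1{\sigma_{n+1}}\sum_{m=1}^nk(n,m)u(m)\Big)^2\le1\Big\}.
\end{equation}
We work with infinite lower triangular matrices. Let $W=(k(n,m)/\sigma_n)$, let $S$ be the shift $(Sx)_n=x_{n-1}$ with $x_0=0$, and let $\Pi_N$ be the projection on the first $N$ coordinates. Put
$$
\Lambda={\rm diag}(\sigma_{n+1}/\sigma_n),\qquad R^0_\vt=S(\Id-\vt S)^{-1},\qquad R_\vt=WR^0_\vt W^{-1}.
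$$
Then $u\in\mathcal U_N$ exactly when $\Pi_NWu=\sqrt N\Lambda y$ for some $y\in\mathbb R^N\subset\ell^2$ with $\|y\|\le1$. The model becomes
$$
\Pi_NWX=\vt V+\sqrt N\Lambda y+\Pi_N\varepsilon,\qquad V=\Pi_NWSX=\Pi_NR_\vt(\sqrt N\Lambda y+\varepsilon).
$$

It is also natural to put $\sigma_n$ instead of $\sigma_{n+1}$ in \eqref{control}. The energy is then the squared Cameron--Martin norm of $u$, and $\Lambda$ is replaced by $\Id$. We write $\C^\circ(\K)$ for the price in this variant.

\subsection{Fisher Information}
Up to a constant, the log-likelihood is $-\frac12\|\Pi_NWX-\sqrt N\Lambda y-\vt V\|^2$. Hence
\begin{equation}\label{fisher}
\mathcal I_N(\vt,u)=\E_\vt\|V\|^2=N\|\Pi_NR_\vt\Lambda y\|^2+\|\Pi_NR_\vt\|_{\rm HS}^2,
\end{equation}
where HS denotes the Hilbert--Schmidt norm. The MLE satisfies
\begin{equation}\label{mle}
\hat\vt_N-\vt=\frac{\langle V,\Pi_N\varepsilon\rangle}{\|V\|^2},\qquad \E_\vt\langle V,\Pi_N\varepsilon\rangle^2=\mathcal I_N(\vt,u).
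\end{equation}
The second identity holds because $V_n$ depends only on $\varepsilon_1,\dots,\varepsilon_{n-1}$.

\section{Main Results}\label{section 3}
From now on every noise satisfies \eqref{szego}, $\K=[a,b]$ with $0<a<b<1$, and
$$
\ell=\int_a^b\frac{d\vt}{1-\vt^2}=x_b-x_a
$$
is the hyperbolic length of $\K$. The first theorem gives the largest possible price.

\begin{thm}\label{worst}
\begin{itemize}
\item[(i)] For each fixed noise, $\C(\K)\le(1+o(1))\,\ell/\pi$ as $\ell\to\infty$.
\item[(ii)] Let $f(\lambda)=c$ where $\cos(1/\lambda)>0$ and $f(\lambda)=c|\lambda|$ elsewhere on $[-\pi,\pi]$, with $c$ chosen to give variance one. Then $\C(\K)=(1+o(1))\,\ell/\pi$ as $\ell\to\infty$.
\item[(iii)] For every $\K$,
$$
\sup_f\C(\K)\ge\frac\ell\pi\qquad\text{and}\qquad \frac\ell\pi\le\sup_f\C^\circ(\K)\le\Big(\sqrt{\frac\ell\pi}+11\Big)^2 .
$$
The lower bounds remain true if the suprema are restricted to autoregressive noises of finite order.
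\end{itemize}
\end{thm}

Next we determine the price near the unit root. Since $\C(\K)$ increases with $\K$, the limit
$$
\C_1=\lim_{a\uparrow1}\ \lim_{b\uparrow1}\ \C([a,b])
$$
exists, possibly infinite. Let $Q^*=\limsup_{r\uparrow1}Q(r)\in[1,\infty]$. The input $u_{\rm flat}$ of \cite{Cai} is the one with $y=N^{-1/2}(1,\dots,1)$.

\begin{thm}\label{root}
\begin{itemize}
\item[(i)] If $\int_{-\pi}^\pi f(\lambda)\lambda^{-2}d\lambda=\infty$, then
$$
\C_1=\frac{(1+Q^*)^2}{4Q^*},
$$
which is read as $\infty$ when $Q^*=\infty$. When $Q^*<\infty$, the input $u_{\rm flat}$ attains this value in the same iterated limit.
\item[(ii)] If $\int_{-\pi}^\pi f(\lambda)\lambda^{-2}d\lambda<\infty$, then $\C_1=1$, although $\lim_N\mathcal J_N(\vt)/\mathcal I_N(\vt,u_{\rm flat})\to\infty$ as $\vt\uparrow1$.
\end{itemize}
Moreover, $\sup_\K\C(\K)<\infty$ if and only if $Q^*<\infty$ or $\int_{-\pi}^\pi f(\lambda)\lambda^{-2}d\lambda<\infty$.
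\end{thm}

The last theorem gives the order of the price on an arbitrary interval.

\begin{thm}\label{order}
Let $E_T=\{s\in\K\,|\,Q(s)\ge T\}$ and $\mathcal T(\K)=\inf\{T\ge1\,|\,\capa(E_T)\le T\}$. For every noise and every $\K$, with $\varrho$ as in \eqref{sum},
$$
\frac{\varrho^2}{100}\,\mathcal T(\K)\le\C(\K)\le\frac{121}{\varrho^2}\,\mathcal T(\K).
$$
\end{thm}

\begin{rem}
The price is always attained by the MLE projected on $\K$, with an input which is the sum of an initial transient and a multiple of $u_{\rm flat}$. In our constructions the transient serves the parameters where $Q$ is large, and the flat part serves the others.
\end{rem}

\begin{rem}
The remainder in Theorem \ref{worst}(i) may depend on the noise. We prove an upper bound that is uniform in the noise only for $\C^\circ$.
\end{rem}

\section{Examples}\label{section 4}

\paragraph{Fractional Gaussian noise.}
Here $f(\lambda)=|\lambda|^{1-2H}L(\lambda)$ with $0<H<1$ and $L$ continuous and positive on $[-\pi,\pi]$, so Theorem \ref{root}(i) applies. Substitute $\lambda=(1-r)t$. As $r\uparrow1$, the density of the Poisson measure tends to $1/(\pi(1+t^2))$ and is dominated by a multiple of this limit. Since $\int_{\mathbb R}\log|t|\,(1+t^2)^{-1}dt=0$, we get
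$$
\lim_{r\uparrow1}Q(r)=\int_{\mathbb R}\frac{|t|^{1-2H}dt}{\pi(1+t^2)}=\frac1{\sin\pi H},\qquad \C_1=\frac{(1+\sin\pi H)^2}{4\sin\pi H}.
$$
Thus for every $H\ne1/2$ and every $a$, property \eqref{efficiency} is impossible on $[a,b]$ once $b$ is close enough to $1$. The limit is small for the value $H=0.65$ simulated in \cite{Cai}, and substantial for rough noise:
\begin{center}
\begin{tabular}{c|ccccc}
$H$&0.65&0.25&0.10&0.05&0.01\\\hline
$\C_1$&1.003&1.030&1.386&2.137&8.467
\end{tabular}
\end{center}
This constant has appeared in another role. It equals $(1-\delta_H^2)^{-1}$ with $\delta_H=\frac{1-\sin\pi H}{1+\sin\pi H}$. For $H>1/2$, Bercu \textit{et al.} \cite{BCS} found the factor $1-\delta_H^2$ in the endpoint of the domain of the limiting log-Laplace transform of the energy of the fractional Ornstein--Uhlenbeck process.

\paragraph{Short memory noise.}
If $f$ is continuous and positive at $0$, then $Q^*=1$ and $\C_1=1$. The MA(1) noise with $f(\lambda)=1-\cos\lambda$ falls under Theorem \ref{root}(ii). For it, $u_{\rm flat}$ is arbitrarily inefficient near the unit root, while another parameter-free input is efficient in the limit.

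\paragraph{Seasonal noise.}
Let $\xi_n=\gamma\xi_{n-3}+\sqrt{1-\gamma^2}\,\eta_n$ with $\eta$ a standard white noise. Formula \eqref{season} of the Appendix shows that, as $\gamma\uparrow1$, the number $1/\C(\K)$ tends to
$$
\max_{y_1^2+y_2^2\le1}\ \min_{s\in\K}\ \frac{(sy_1+y_2)^2}{1+s^2}=\cos^2\frac{\arctan b-\arctan a}2<1 .
$$
So on every interval, however short, \eqref{efficiency} is impossible for some AR(3) noise.

\section{Appendix}
We first reduce \eqref{price} to a problem in Hilbert space, and then prove the three theorems. The lemmas use only that $\Lambda$ is diagonal, that $\varrho\,\Id\le\Lambda\le\Id$, and that $\Id-\Lambda$ is Hilbert--Schmidt. They therefore hold for $\C^\circ$ as well.

\subsection{Reduction to a deterministic problem}
Consider the real Hilbert space of square integrable functions on the unit circle with real Fourier coefficients, and let $\HH$ be its intersection with $H^2$. The map $\xi_n\mapsto z^{n-1}D$ is isometric. It sends $\varepsilon_n$ to
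$$
e_n=\varphi_nD,\qquad\varphi_n(z)=\sigma_n^{-1}\sum_{m=1}^nk(n,m)z^{m-1}.
$$
As $D$ is outer, Beurling's theorem shows that $(e_n)_{n\ge1}$ is an orthonormal basis of $\HH$. We identify $\ell^2$ with $\HH$ through this basis.

\begin{lem}\label{operator}
For $0\le s<1$ the matrix $R_s$ is a bounded operator, and
\begin{equation}\label{adjoint}
R_s^*g=\frac{g-g(s)D/D(s)}{z-s},\qquad g\in\HH .
\end{equation}
The map $s\mapsto R_s$ is Lipschitz on compact sets, and $R_s-R_s^0$ and $R_s\Lambda-R_s^0$ are Hilbert--Schmidt.
\end{lem}

\begin{proof}
The variable $(R_s^0\xi)_m=\sum_{j<m}s^{m-1-j}\xi_j$ is mapped to $D\,(z^{m-1}-s^{m-1})/(z-s)$. Since $R_s\varepsilon=WR^0_s\xi$, the $n$th row of $R_s$ is $D\,(\varphi_n-\varphi_n(s))/(z-s)$. This is \eqref{adjoint} for $g=e_n$. The right side of \eqref{adjoint} defines a bounded operator, locally uniformly in $s$, so the formula holds for all $g$. The identity $R_s-R_t=(s-t)R_sR_t$ gives the Lipschitz property.

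By \eqref{adjoint}, $R_0$ differs from multiplication by $z$ by an operator of rank at most one. Comparing leading coefficients gives $\langle ze_n,e_{n+1}\rangle=\sigma_{n+1}/\sigma_n$, so $\sum_n\|ze_n-e_{n+1}\|^2<\infty$ by \eqref{sum}. Hence $R_0-S$ is Hilbert--Schmidt. So are
$$
R_s-R^0_s=(\Id+sR_s)(R_0-S)(\Id+sR_s^0)
$$
and $R_s(\Id-\Lambda)$.
\end{proof}

Put $A_s=(1-s^2)R_s$ and, for $y\in\ell^2$ with $\|y\|\le1$,
$$
J(s)=1-s^2+\|A_s\Lambda\|^2,\qquad I(s,y)=1-s^2+\|A_s\Lambda y\|^2+(1+s)^2(1-\|y\|^2).
$$
The vector $y$ will be the transient, and $1-\|y\|^2$ the share of energy left for the flat part.

\begin{lem}\label{variational}
The limit \eqref{price} exists, and
$$
\C(\K)=\min_{\|y\|\le1}\ \max_{s\in\K}\frac{J(s)}{I(s,y)}\ge1 .
$$
The input $u_{\rm flat}$ corresponds to $y=0$, for which $I(s,0)=2(1+s)$.
\end{lem}

\begin{proof}
Lemma \ref{operator} and a direct computation for $R_s^0$ give $N^{-1}\|\Pi_NR_s\|^2_{\rm HS}\to(1-s^2)^{-1}$. By \eqref{fisher} and triangularity, $(1-s^2)^2\mathcal J_N(s)/N\to J(s)$. The functions $\mathcal J_N/N$ and $\mathcal I_N(\cdot,u)/N$, $u\in\mathcal U_N$, are uniformly bounded and uniformly Lipschitz on $\K$. Their pointwise limits are therefore uniform.

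\emph{Lower bound.} Take any sequence of inputs $u_N$, with vectors $y_N$, and any estimators. Every subsequence has a further subsequence along which $y_N$ converges weakly to some $y$. Along it, $y_N-y$ is weakly null and $\limsup\|y_N-y\|^2\le1-\|y\|^2$. Since $R_s\Lambda-R^0_s$ is compact,
$$
\|R_s\Lambda y_N\|^2=\|R_s\Lambda y\|^2+\|R^0_s(y_N-y)\|^2+o(1).
$$
As $\|R_s^0\|\le(1-s)^{-1}$, we obtain $\limsup(1-s^2)^2\mathcal I_N(s,u_N)/N\le I(s,y)$.

Let $p$ be a $C^1$ probability density on a subinterval of $\K$, vanishing at its ends, with $\int p'^2/p<\infty$. The van Trees inequality \cite{GL} states that
$$
\int\E_s(\bar\vt_N-s)^2p(s)ds\ge\Big(\int\mathcal I_N(s,u_N)p(s)ds+\int\frac{p'^2}p\Big)^{-1}.
$$
Multiply by the minimum of $\mathcal J_N$ on the subinterval, let $N\to\infty$, and then shrink the subinterval to a point. This shows that the lower limit of the supremum in \eqref{price} is at least $\max_\K J/I(\cdot,y)$.

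\emph{Upper bound.} Fix $y$ with $\|y\|\le1$. The vectors $\omega_N=N^{-1/2}(e_1+\dots+e_N)$ are weakly null, so
\begin{equation}\label{flat}
\Pi_NR_s\Lambda\omega_N=\Pi_NR^0_s\omega_N+o(1)=(1-s)^{-1}\omega_N+o(1).
\end{equation}
The norm of $\Pi_Ny+\sqrt{1-\|y\|^2}\,\omega_N$ tends to $1$. Let $y_N$ be this vector normalized, and let $u_N$ be the corresponding input. Then $(1-s^2)^2\mathcal I_N(s,u_N)/N\to I(s,y)$. In particular $I\le J$.

Now $\|V\|$ is a Lipschitz function of $\varepsilon$, with a constant independent of $N$ and of $s\in\K$. Its variance is thus bounded, while $\E_s\|V\|^2=\mathcal I_N$ is of order $N$. For $0<\eta<1$, Gaussian concentration gives $\mathbf P_s(\|V\|^2<(1-\eta)\mathcal I_N)\le e^{-cN}$ for large $N$, with $c>0$ independent of $s\in\K$. By \eqref{mle}, the MLE projected on $\K$ has quadratic risk at most $(1-\eta)^{-2}/\mathcal I_N+e^{-cN}$. So the value $\max_\K J/I(\cdot,y)$ is achieved.

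The two bounds together show that the limit exists and that the minimum is attained.
\end{proof}

\subsection{The informative transients}
For $0\le s<1$ define
$$
\kappa_s=\frac{\sqrt{1-s^2}}{1-sz},\qquad \chi_s=\sqrt{1-s^2}\,\frac{D/D(s)-1}{z-s},\qquad\psi_s=\chi_s-s\kappa_s,\qquad\phi_s=\frac{\psi_s}{\sqrt{Q(s)}} .
$$
These functions lie in $\HH$. The unit vector $\kappa_s$ satisfies $\langle g,\kappa_s\rangle=\sqrt{1-s^2}\,g(s)$ for $g\in\HH$, and $\langle\kappa_s,\kappa_t\rangle=\sech(x_s-x_t)$.

Formula \eqref{adjoint} gives $A_s^*\kappa_s=-\psi_s$. The orthogonal complement of $\kappa_s$ in $\HH$ is the range of the isometry $g\mapsto\frac{z-s}{1-sz}g$, and
$$
A_s^*\Big(\frac{z-s}{1-sz}\,g\Big)=M_sg,\qquad M_sg:=\frac{1-s^2}{1-sz}\,g .
$$
Consequently
\begin{equation}\label{split}
\|A_sw\|^2=\langle w,\psi_s\rangle^2+\|M_s^*w\|^2,\qquad w\in\HH .
\end{equation}
Since $\|M_s\|\le1+s$ and $1-s^2+(1+s)^2=2(1+s)$, it follows that
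\begin{gather}
\langle\Lambda y,\psi_s\rangle^2+2(1-\|y\|^2)\le I(s,y)\le\langle\Lambda y,\psi_s\rangle^2+4,\label{Ibound}\\
\|\Lambda\psi_s\|^2\le J(s)\le\|\Lambda\psi_s\|^2+4.\label{Jbound}
\end{gather}
Thus the task is to find one vector which is well correlated with all the long vectors $\Lambda\psi_s$.

We compare $\phi_s$ with the following function on the unit circle:
$$
h_s=\sqrt{\frac{1-s^2}{F(s)}}\ \frac{D}{z-s}.
$$
For $|z|=1$ we have $\frac{2(1-st)}{(z-s)(\bar z-t)}=\frac{z+s}{z-s}+\frac{\bar z+t}{\bar z-t}$. As $f$ is even, the mean of $f\,\frac{z+s}{z-s}$ over the circle is $F(s)$. Therefore
\begin{equation}\label{gram}
\langle h_s,h_t\rangle=G(s,t),\qquad\|h_s\|=1 .
\end{equation}
Also
\begin{equation}\label{decomp}
\sqrt{Q(s)}\,h_s=\chi_s+\frac{\sqrt{1-s^2}}{z-s}.
\end{equation}
The functions $\sqrt{1-s^2}/(z-s)$ are orthogonal to $\HH$ and have the same inner products as the $\kappa_s$. Hence
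\begin{equation}\label{close}
\|\chi_s\|^2=Q(s)-1,\qquad\|\phi_s-h_s\|\le\sqrt{2/Q(s)}.
\end{equation}
So $\|\psi_s\|$ is within $\sqrt2$ of $\sqrt{Q(s)}$, and \eqref{Jbound} yields
\begin{equation}\label{JQ}
\sqrt{J(s)}\le\sqrt{Q(s)}+3\ \text{ for all } s,\qquad J(s)\ge\varrho^2Q(s)/2\ \text{ if }Q(s)\ge100 .
\end{equation}

The next lemma gives an error which is small relative to $G(s,t)$, even when $s$ and $t$ are far apart.

\begin{lem}\label{correlation}
If $Q(s),Q(t)\ge T\ge1$, then
\begin{equation}\label{relative}
|\langle\phi_s,\phi_t\rangle-G(s,t)|\le9\,T^{-1/2}G(s,t).
\end{equation}
Moreover, there is a constant $C$ such that for $0\le s<1$ and $|z|\le1/4$,
\begin{equation}\label{pointwise}
|\phi_s(z)|\le C\sqrt{1-s^2}\,\big(1+F(s)^{-1/2}\big)\le3C\,G(0,s).
\end{equation}
\end{lem}

\begin{proof}
Let $d=x_t-x_s$ and
$$
\Gamma=\sqrt{Q(s)Q(t)}\,G(s,t)=\frac{F(s)+F(t)}{2D(s)D(t)}\sech d .
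$$
By \eqref{decomp},
$$
\langle\psi_s,\psi_t\rangle=\Gamma-(1-st)\sech d-t\langle\chi_s,\kappa_t\rangle-s\langle\chi_t,\kappa_s\rangle .
$$
Here $\sech d\le\Gamma/T$. If $|d|\le1$, then $G(s,t)\ge1/2$ and $|\langle\chi_s,\kappa_t\rangle|\le\sqrt{Q(s)}\le2\Gamma/\sqrt T$. If $|d|>1$, then
$$
|\langle\chi_s,\kappa_t\rangle|=\frac{|D(t)/D(s)-1|}{|\sinh d|}\le2\,\frac{D(s)^2+D(t)^2}{D(s)D(t)}\sech d\le\frac{4\Gamma}T .
$$
The same bounds hold with $s$ and $t$ exchanged, and \eqref{relative} follows.

For $|z|\le1/4$, the quotient $|D(z)-D(s)|/|z-s|$ is at most a constant times $1+D(s)$. This is seen by treating $s\le1/2$ and $s>1/2$ separately. Since $D(s)\sqrt{Q(s)}=\sqrt{F(s)}$ and $Q\ge1$, we get the first inequality in \eqref{pointwise}. The second follows from \eqref{G} and $F(0)=1$.
\end{proof}

\begin{lem}\label{design}
Let $T\ge100$, and put $v_s=\psi_s/(\sqrt{Q(s)}-9)$ for $s\in E_T$.
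\begin{itemize}
\item[(a)] $\langle v_s,v_t\rangle\ge G(s,t)$ for $s,t\in E_T$.
\item[(b)] If $c>0$ and every convex combination $m$ of the $v_s$ satisfies $\|\Lambda m\|^2\ge1/c$, then
$$\sqrt{\C(\K)}\le\sqrt c+(\sqrt T+3)/\sqrt2 .$$
\item[(c)] If $E\subset E_T$ is compact and nonempty and $\|w\|\le1$, then
$$\min_{s\in E}\langle w,\phi_s\rangle^2\le(1+9T^{-1/2})/\capa(E).$$
\item[(d)] $\capa(\K)\le\ell/\pi+2$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Apply \eqref{relative} with the threshold $\min(Q(s),Q(t))$, and use $1-\max(\alpha,\beta)\ge(1-\alpha)(1-\beta)$ for $\alpha,\beta\in[0,1]$.

(b) Let $m_0$ be the point of least norm in the closed convex hull of the $\Lambda v_s$, and let $y_0=m_0/\|m_0\|^2$. If $E_T$ is empty, take $y_0=0$. Then $\|y_0\|^2\le c$ and $\langle\Lambda y_0,v_s\rangle\ge1$ on $E_T$. Write $p_s=|\langle\Lambda y_0,\psi_s\rangle|$ and $B=(\sqrt T+3)/\sqrt2$. By \eqref{JQ}, $\sqrt{J(s)}$ is at most $p_s+12$ on $E_T$ and at most $\sqrt T+3$ on the rest of $\K$. So $\sqrt{J(s)}\le p_s+\sqrt2B$ on $\K$.

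Take $y=(c+B\sqrt c)^{-1/2}y_0$, so that $1-\|y\|^2\ge B/(\sqrt c+B)$. By \eqref{Ibound} and the Cauchy--Schwarz inequality,
$$
I(s,y)\ge\frac{p_s^2/\sqrt c+2B}{\sqrt c+B}\ge\frac{(p_s+\sqrt2B)^2}{(\sqrt c+B)^2}\ge\frac{J(s)}{(\sqrt c+B)^2}.
$$
Now apply Lemma \ref{variational}.

(c) Let $\nu$ be a probability measure on $E$ and let $\tau(s)$ be the sign of $\langle w,\phi_s\rangle$. Then
$$
\min_E\langle w,\phi_s\rangle^2\le\Big\langle w,\int\tau(s)\phi_s\,d\nu\Big\rangle^2\le\iint|\langle\phi_s,\phi_t\rangle|\,d\nu\,d\nu .
$$
Use \eqref{relative} and take the infimum over $\nu$.

(d) Let $g=\frac1\pi\int_a^b\kappa_s\,dx_s+\frac12(\kappa_a+\kappa_b)$. For $d\ge0$,
$$
\int_d^\infty\sech x\,dx=\arcsin(\sech d)\le\frac\pi2\sech d,\qquad\int_{\mathbb R}\sech x\,dx=\pi .
$$
It follows that $\langle g,\kappa_t\rangle\ge1$ for $t\in\K$, and that $\|g\|^2\le\ell/\pi+1+1$. For a probability measure $\nu$ on $\K$, \eqref{G} now gives $\iint G\,d\nu\,d\nu\ge\|\int\kappa_t\,d\nu\|^2\ge\|g\|^{-2}$.
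\end{proof}

\subsection{Proof of Theorem \ref{worst}}
\emph{The upper bound in (iii).} Take $T=100$. By Lemma \ref{design}(a) and (d), every convex combination $m$ of the $v_s$ satisfies
\begin{equation}\label{hull}
\|m\|^2\ge(\ell/\pi+2)^{-1}.
\end{equation}
With $\Lambda=\Id$, part (b) gives $\sqrt{\C^\circ(\K)}\le\sqrt{\ell/\pi+2}+13/\sqrt2\le\sqrt{\ell/\pi}+11$.

\medskip
\emph{Part (i).} We keep $T=100$ and show that $\Lambda$ does not affect \eqref{hull} to first order. Fix $\eta>0$. The operator $\Id-\Lambda^2$ is compact and lies between $0$ and $\Id$. So, for $n$ large enough, the orthogonal projection $P$ on the span of $1,z,\dots,z^n$ satisfies $\Id-\Lambda^2\le P+\eta\,\Id$. Hence
\begin{equation}\label{P}
\|m-Pm\|^2\le(1+\eta\varrho^{-2})\|\Lambda m\|^2,\qquad m\in\HH .
\end{equation}
The constants below depend only on $f$ and $\eta$. Since $|v_s|\le10|\phi_s|$, \eqref{pointwise} and Cauchy's estimates give $\|Pv_s\|=O(G(0,s))$.

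With $q_s=\frac12\log F(s)$ we have $G(s,t)=\cosh(q_t-q_s)/\cosh(x_t-x_s)$. For $s\le t$,
$$
\cosh q_t\le2\cosh q_s\cosh(q_t-q_s),\qquad\cosh x_t\ge\cosh x_s\cosh(x_t-x_s).
$$
As $G\le1$ by \eqref{gram}, we conclude that $G(0,t)\le2G(0,s)G(s,t)\le2G(s,t)$. So $G(s,t)\ge\frac12\ell^{-3/4}$ for all $s,t$ in the set $\Omega=\{s\,|\,G(0,s)>\ell^{-3/4}\}$.

Let $m=\int v_s\,d\nu$ be a convex combination with $\|\Lambda m\|^2\le\pi/\ell$. Write $m=m_1+m_2$, where $m_1$ is the integral over $\Omega$. All the products $\langle v_s,v_t\rangle$ are at least $G(s,t)>0$. Hence $\langle m_1,m_2\rangle\ge0$ and
$$
\tfrac12\ell^{-3/4}\nu(\Omega)^2\le\|m_1\|^2\le\|m\|^2=O(\ell^{-1}).
$$
Thus $\nu(\Omega)=O(\ell^{-1/8})$. We also have $\|Pm_2\|=O(\ell^{-3/4})$. Using \eqref{hull} for $m_2/(1-\nu(\Omega))$, we get
$$
\|m-Pm\|^2\ge\|m_2\|^2-\|Pm_2\|^2-2\|m_1\|\|Pm_2\|\ge\frac{(1-\nu(\Omega))^2}{\ell/\pi+2}-O(\ell^{-5/4})=(1-o(1))\frac\pi\ell .
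$$
By \eqref{P}, every convex combination therefore has $\|\Lambda m\|^2\ge(1-o(1))(1+\eta\varrho^{-2})^{-1}\pi/\ell$. Lemma \ref{design}(b) gives $\limsup_{\ell\to\infty}\pi\C(\K)/\ell\le1+\eta\varrho^{-2}$, and $\eta$ is arbitrary.

\medskip
\emph{Part (ii).} This density satisfies \eqref{szego}. As $h\downarrow0$,
$$
\int_0^h{\rm sgn}\cos(1/\lambda)\,d\lambda=\int_{1/h}^\infty\frac{{\rm sgn}\cos t}{t^2}\,dt=O(h^2).
$$
So each of the two sets in the definition of $f$ has density $1/2$ at the origin, and the averages of $f$ over $[-h,h]$ tend to $c/2$. By Fatou's theorem on radial limits, the Poisson integral has the same limit: $F(r)\to c/2$.

We have $f\le c\pi$ everywhere. On the set $\{|\lambda|\le1-r,\ \cos(1/\lambda)\le0\}$ we have $f\le c\pi(1-r)$, and the Poisson kernel is at least $1/(2(1-r))$ there. This set thus has Poisson measure at least $(1+o(1))/(4\pi)$. Hence $D(r)^2\le c\pi(1-r)^{1/13}$ for $r$ near $1$, and $Q(r)$ grows at least exponentially in $x_r$.

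By \eqref{close} and \eqref{pointwise}, $\|\phi_s\|\to1$ and $\phi_s\to0$ weakly as $s\uparrow1$. Since $\Id-\Lambda$ is compact, $\|\Lambda\phi_s\|\to1$. Let $E=\{s\in\K\,|\,x_s\ge x_a+\sqrt\ell\}$. Uniformly for $s,t\in E$, as $\ell\to\infty$,
$$
Q(s)/\ell\to\infty,\qquad\|\Lambda\phi_s\|\to1,\qquad G(s,t)=(1+o(1))\sech(x_s-x_t).
$$
Taking $\nu$ uniform in the variable $x_s$ shows that $\capa(E)\ge(1-o(1))\ell/\pi$. By \eqref{Ibound}, \eqref{Jbound} and Lemma \ref{design}(c), uniformly in $y$,
$$
\min_{s\in E}\frac{I(s,y)}{J(s)}\le\min_{s\in E}\frac{\langle\Lambda y,\phi_s\rangle^2+4/Q(s)}{\|\Lambda\phi_s\|^2}\le(1+o(1))\frac\pi\ell .
$$
Lemma \ref{variational} and part (i) complete the proof of (ii).

\medskip
\emph{The lower bounds in (iii).} Let $\xi_n=\gamma\xi_{n-d}+\sqrt{1-\gamma^2}\,\eta_n$, where $d\ge2$, $0<\gamma<1$ and $(\eta_n)$ is a standard white noise. Then $D=\sqrt{1-\gamma^2}/(1-\gamma z^d)$, and $e_n=z^{n-1}D$ for $n\le d$. The diagonal entries of $\Lambda$ equal $1$, except the $d$th, which is $\sqrt{1-\gamma^2}$. From the definition of $\chi_s$,
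$$
\chi_s=\frac{\gamma\sqrt{1-s^2}}{\sqrt{1-\gamma^2}}\sum_{n=1}^ds^{d-n}e_n .
$$
As $\gamma\uparrow1$, the coordinate vector of $\sqrt{1-\gamma^2}\,\Lambda\psi_s$ therefore tends in $\ell^2$ to $\sqrt{1-s^2}\,(s^{d-1},\dots,s,0,0,\dots)$, uniformly on $\K$. By \eqref{Ibound} and \eqref{Jbound}, uniformly in $s\in\K$ and $\|y\|\le1$,
\begin{equation}\label{season}
\frac{I(s,y)}{J(s)}\longrightarrow\frac{(1-s^2)\,p_y(s)^2}{1-s^{2d-2}},\qquad p_y(s)=\sum_{n=1}^{d-1}y_ns^{d-1-n}.
\end{equation}
Hilbert's inequality $\sum_{j,k\ge0}c_jc_k/(j+k+1)\le\pi\sum_jc_j^2$ gives $\int_0^1p_y^2\le\pi$. Hence $\min_\K(1-s^2)p_y(s)^2\le\pi/\ell$, and
$$
\liminf_{\gamma\uparrow1}\C(\K)\ge(1-b^{2d-2})\,\ell/\pi .
$$
Now let $d\to\infty$. For $\C^\circ$ the limit vector is $\sqrt{1-s^2}\,(s^{d-1},\dots,s,1,0,\dots)$, and the argument is the same. \qed

\subsection{Proof of Theorem \ref{root}}
Here we need the exact norm of $R_s$.

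\begin{lem}\label{norm}
Let $q>1$, $0<r<1$ and $s=r(q-1)/(q-r^2)$. Then
$$
(1-s)^2\|R_s\|^2\le\frac{(q+r)^2}{q(1+r)^2}\quad\Longleftrightarrow\quad Q(r)\le q .
$$
If $Q^*<\infty$, then $\limsup_{s\uparrow1}\|A_s\|^2=(1+Q^*)^2/Q^*$.
\end{lem}

\begin{proof}
Put $\mu=(1-sr)(1-s/r)$. Direct substitution gives
$$
0<s<r,\qquad q=\frac{r(1-sr)}{r-s},\qquad\frac{(1-s)^2}\mu=\frac{(q+r)^2}{q(1+r)^2}.
$$
By \eqref{adjoint}, the solutions of $R_s^*g=w$ are $g=(z-s)w+cD$ with $c\in\mathbb R$. We minimize $\|g\|$ over $c$, using $\|D\|=1$. This shows that $\|R_s\|^2\le1/\mu$ if and only if
$$
\langle(z-s)w,D\rangle^2\le\|(z-s)w\|^2-\mu\|w\|^2\qquad\text{for all }w\in\HH .
$$
On the unit circle $|z-s|^2-\mu=\frac sr|1-rz|^2$, and multiplication by $1-rz$ maps $\HH$ onto itself. So the condition is equivalent to $\|U^*D\|^2\le s/r$, where $U$ is the operator on $\HH$ of multiplication by
$$
\frac{z-s}{1-rz}=-s+(1-sr)\frac z{1-rz}.
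$$
We have $U^*D=-sD+(1-sr)D_r$ with $D_r=(D-D(r))/(z-r)$. By \eqref{close}, and because the mean of $f\,\frac{z+r}{z-r}$ is $F(r)$,
$$
\|D_r\|^2=\frac{F(r)-D(r)^2}{1-r^2},\qquad\langle D_r,D\rangle=\Big\langle\frac D{z-r},D\Big\rangle=\frac{F(r)-1}{2r}.
$$
Expanding the square, we find
\begin{align*}
\|U^*D\|^2-\frac sr&=(1-sr)\Big(\frac{(1-sr)(F(r)-D(r)^2)}{1-r^2}-\frac{sF(r)}r\Big)\\
&=\frac{(1-sr)(r-s)D(r)^2}{r(1-r^2)}\,\big(Q(r)-q\big).
\end{align*}
This proves the equivalence.

For fixed $q>1$, the map $r\mapsto s$ is an increasing bijection of $(0,1)$. Thus $\limsup_{s\uparrow1}\|A_s\|^2$ is at most $(1+q)^2/q$ when $q>Q^*$, and at least $(1+q)^2/q$ when $1<q<Q^*$. It is always at least $4$, since $(1-s)\|R_s\|\ge1$ by \eqref{flat}. Letting $q\to Q^*$ gives the last assertion.
\end{proof}

\emph{Part (i).} By Fatou's lemma, $F(s)/(1-s^2)=\|D/(z-s)\|^2\to\infty$ as $s\uparrow1$. The family $\phi_s$ is bounded by \eqref{close}, so \eqref{pointwise} shows that $\phi_s\to0$ weakly.

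Suppose that, for some $a$ and some finite $c$, we have $\C([a,b])\le c$ for all $b\in(a,1)$. Let $y$ be a weak limit point, as $b\uparrow1$, of minimizers in Lemma \ref{variational}. By \eqref{Ibound},
\begin{equation}\label{limit}
J(s)\le c\big(Q(s)\langle\Lambda y,\phi_s\rangle^2+4\big),\qquad a\le s<1,
\end{equation}
and $\langle\Lambda y,\phi_s\rangle\to0$. If $Q^*=\infty$, this contradicts \eqref{JQ}, so $\C_1=\infty$.

Let $Q^*<\infty$. Then $\psi_s$ is bounded and weakly null. The functions $(1-s^2)/(1-sz)$ are bounded by $2$ and tend to $0$ almost everywhere on the circle, so $M_s^*\to0$ strongly. By \eqref{split}, $A_s$ is bounded and tends to $0$ strongly. As $\Id-\Lambda$ is compact, $\|A_s(\Id-\Lambda)\|\to0$. Lemma \ref{norm} now gives
$$
\limsup_{s\uparrow1}J(s)=(1+Q^*)^2/Q^* .
$$
Hence \eqref{limit} forces $c\ge(1+Q^*)^2/(4Q^*)$. Conversely $I(s,0)\to4$, so $y=0$ attains this value in the iterated limit. Finally, $J$ is bounded on $(0,1)$ and $I(s,0)\ge2$, so $\sup_\K\C(\K)<\infty$.

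\medskip
\emph{Part (ii).} On the unit circle $|z-s|=|1-sz|\ge|z-1|/2$. By dominated convergence, both $D/(z-s)$ and $-D/(1-sz)$ tend in norm to $D/(z-1)$. The second family lies in $\HH$, so $h_s$ converges to a unit vector $h\in\HH$. By \eqref{decomp}, the distance from $h_s$ to $\HH$ is $Q(s)^{-1/2}$. Therefore $Q(s)\to\infty$, and $\phi_s\to h$ by \eqref{close}.

Take $y=\Lambda h/\|\Lambda h\|$. By \eqref{Ibound} and \eqref{Jbound}, both $I(s,y)/Q(s)$ and $J(s)/Q(s)$ tend to $\|\Lambda h\|^2>0$. So $\C_1=1$, while $J(s)/I(s,0)\to\infty$. Since $I(s,y/\sqrt2)\ge\frac12\langle\Lambda y,\psi_s\rangle^2+1$, the ratio $J(s)/I(s,y/\sqrt2)$ is bounded on $(0,1)$. Thus $\sup_\K\C(\K)<\infty$, which completes the proof of the last statement as well. \qed

\subsection{Proof of Theorem \ref{order}}
Let $T\ge1$ satisfy $\capa(E_T)\le T$, and use Lemma \ref{design} with the threshold $\max(T,100)$. By part (a), every convex combination $m$ has $\|\Lambda m\|^2\ge\varrho^2/T$. Part (b) gives
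$$
\sqrt{\C(\K)}\le\frac{\sqrt T}\varrho+\frac{13\sqrt T}{\sqrt2}\le\frac{11\sqrt T}\varrho .
$$
This is the upper bound.

For the lower bound, let $y$ be a minimizer in Lemma \ref{variational}, and put $T=100\,\C(\K)/\varrho^2\ge100$. On $E_T$, \eqref{JQ} and \eqref{Ibound} give
$$
\langle\Lambda y,\phi_s\rangle^2\ge\frac{\varrho^2}{2\,\C(\K)}-\frac4T=\frac{46}T .
$$
Either $E_T$ is empty, or Lemma \ref{design}(c) gives $\capa(E_T)\le1.9\,T/46$. In both cases $\capa(E_T)\le T$, so $\mathcal T(\K)\le T$. \qed

\end{document}
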